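# Error Amplification in Dynamic Policy Programming with Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance loss of dynamic policy programming (DPP) is controlled by the average of its errors. We ask whether this average is small for its least-squares implementation, SADPP, in linear Markov decision processes (MDPs), where fitted $Q$-iteration makes no approximation error. We show that, even with unlimited data, SADPP solves all linear MDPs over a feature space if and only if that space is a state aggregation. After $k$ iterations with $N$ samples each, its worst-case loss is of order $\min\{1,\,1/k+\delta k+\sqrt{k/N}\}$, where $\delta$ is the norm of an explicit leakage operator. The upper and lower bounds match for every temperature and ridge penalty, up to constants depending on the discount and the features. Thus further iterations eventually amplify the noise. Even when $\delta=0$, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-4})$ samples, against $\tilde O(\varepsilon^{-2})$ for fitted $Q$-iteration. The same mechanism makes advantage learning inconsistent and Munchausen value iteration divergent on linear MDPs. When $\delta$ is small, one additional regression per iteration restores the averaging of noise.

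**Keywords:** dynamic policy programming, linear MDPs, error propagation, sample complexity, advantage learning.

## 1. Introduction

Large control problems are commonly solved by approximate dynamic programming, in which each Bellman update is estimated from samples and fitted by regression. The classical guarantees depend on the size of the individual errors (Bertsekas and Tsitsiklis, 1996). Azar, Gómez and Kappen (2012) introduced DPP and proved that its policies $\pi_k$ satisfy

$$
\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|\le\frac{2\gamma}{(1-\gamma)^2}\,\bar\varepsilon,
\qquad
\bar\varepsilon=\limsup_{k\to\infty}\Big\|\frac1k\sum_{j<k}\epsilon_j\Big\|,
\tag{1}
$$

where $\epsilon_j$ is the error of the $j$-th update. They showed that $\bar\varepsilon=0$ for a lookup table with sampled transitions. They also proposed a linear least-squares version, SADPP, found it less noisy than fitted $Q$-iteration (FQI) in an experiment, and left its finite-sample analysis open. Bounds like (1) have since become the main theoretical support for conservative value iteration and Munchausen reinforcement learning.

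The errors in (1), however, are generated by the algorithm itself. *Do they average out when the features are ideal for value iteration?* We study this question in linear MDPs, where every Bellman backup lies in the span of the features.

In general they do not. DPP subtracts the current state value from the action preferences and also bootstraps from that value. Its analysis relies on a cancellation between these two terms. A regression can subtract only the representable part of the value. The remainder grows with the number of iterations and enters every later backup, where it creates both a bias and a growing variance. We characterize when the bias is harmless, and we prove matching upper and lower bounds for the two effects.

Section 2 fixes the notation. Section 3 treats SADPP with exact expectations. Section 4 gives the finite-sample bounds, a corrected algorithm, and the consequences for related methods. Section 5 solves a four-state example in closed form. Earlier work is reviewed in Section 6, and the scope of the results is discussed in Section 7.

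## 2. Preliminaries

We write $\|\cdot\|$ for the supremum norm and for the operator norm it induces. A function of the state is also regarded as a function of the state-action pair. For a signed measure $\nu$, we write $\nu(f)=\sum_x\nu(x)f(x)$.

### 2.1 Markov Decision Processes and DPP

Consider an MDP with finite state space $\mathcal X$, a set $\mathcal A$ of $L\ge2$ actions, reward $r$, transition kernel $P$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and

$$
(Pf)(x,a)=(P_af)(x)=\sum_yP(y|x,a)f(y),\qquad(\pi Q)(x)=\sum_a\pi(a|x)Q(x,a).
$$

The value functions $V^\pi,Q^\pi,V^*,Q^*$ are the usual ones. The identity $Q^*-Q^\pi=\gamma P(V^*-\pi Q^*)+\gamma P\pi(Q^*-Q^\pi)$ gives

$$
\gamma P(V^*-\pi Q^*)\le Q^*-Q^\pi\le H\|V^*-\pi Q^*\|.\tag{2}
$$

Fix an inverse temperature $\eta\in(0,\infty]$. Action preferences $\Psi$ induce the policy $\pi(a|x)\propto e^{\eta\Psi(x,a)}$, which for $\eta=\infty$ is uniform over the maximizers. The Boltzmann soft-max is $\mathcal M_\eta\Psi=\pi\Psi$. With $\ell=\log(L)/\eta$, it satisfies

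$$
\max_a\Psi-\ell\le\mathcal M_\eta\Psi\le\max_a\Psi,\qquad
\mathcal M_\eta(\Psi+f)=\mathcal M_\eta\Psi+f\tag{3}
$$

for every state function $f$ (Azar et al., 2012). DPP iterates the operator

$$
\mathcal O\Psi=\Psi+r+\gamma P\mathcal M_\eta\Psi-\mathcal M_\eta\Psi,
$$

and the errors in (1) are $\epsilon_k=\Psi_{k+1}-\mathcal O\Psi_k$. We denote by $\pi_k$ the policy induced by $\Psi_k$, and we set $V_k=\mathcal M_\eta\Psi_k$.

Our counterexamples use $\mathcal A=\{-1,+1\}$. We then write $\Psi(x,a)=\bar\Psi(x)+a\,d(x)$ and call $d$ the *half-difference* of $\Psi$. In this notation,

$$
\mathcal M_\eta\Psi=\bar\Psi+g(d),\qquad g(s)=s\tanh(\eta s),\qquad
\pi(a|x)=\frac1{1+e^{-2\eta a d(x)}}.\tag{4}
$$

The function $g$ is even, nonnegative and 2-Lipschitz, and $|s|-\ell\le g(s)\le|s|$.

### 2.2 Linear Function Approximation

Let $\mathcal F$ be the $m$-dimensional space spanned by features $\phi:\mathcal X\to\mathbb R^m$, and suppose that it contains the constants. Each action has its own weight vector, so that $\Psi\in\mathcal F^{\mathcal A}$. We call $\mathcal F$ an *aggregation* if it consists of all functions that are constant on the cells of some partition of $\mathcal X$. The following assumption (Jin et al., 2020) holds throughout.

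**Assumption 1 (Linear MDP).** *For all $a$ and $y$, the functions $r(\cdot,a)$ and $P(y|\cdot,a)$ belong to $\mathcal F$.*

Consequently $r+\gamma Pf\in\mathcal F^{\mathcal A}$ for every $f$. In particular $Q^*\in\mathcal F^{\mathcal A}$, and FQI with exact expectations is value iteration.

A *design* is a distribution $\rho$ on $\mathcal X$ for which $\mathbb E_\rho[\phi\phi^{\mathsf T}]$ is invertible. Let $\Pi$ be the corresponding least-squares projection onto $\mathcal F$. We take the basis to be orthonormal under $\rho$ and put $\kappa=\max_x\|\phi(x)\|_2\ge1$. Then $\|\Pi f\|\le\kappa\|f\|$, by the Cauchy–Schwarz inequality. When sampling is used, $\rho$ is the empirical distribution of a list $x_1,\dots,x_n$, which may contain repetitions.

> **Algorithm 1 (SADPP).** Given $\Psi_0\in\mathcal F^{\mathcal A}$, repeat for $k=0,1,\dots$
>
> 1. For each $i\le n$ and each action $a$, draw $Y_{k,i,a}\sim P(\cdot|x_i,a)$ independently. This uses $N=nL$ samples.
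> 2. Form the targets $\Psi_k(x_i,a)+r(x_i,a)+\gamma V_k(Y_{k,i,a})-V_k(x_i)$.
> 3. Let $\Psi_{k+1}\in\mathcal F^{\mathcal A}$ minimize the mean squared error on these targets plus $\alpha$ times the squared norm of the weights.

Azar et al. also redraw the state-action pairs at each iteration. We keep them fixed, which removes one source of randomness, and return to redrawn designs in Section 5.

Put $\lambda=1/(1+\alpha L)\in(0,1]$. By Assumption 1, the update is

$$
\Psi_{k+1}=\lambda\big(\Psi_k+r+\gamma PV_k-\Pi V_k+\xi_k[V_k]\big),\tag{5}
$$

where the sampling noise is

$$
\xi_k[f](x,a)=\frac\gamma n\sum_{i=1}^n\phi(x)^{\mathsf T}\phi(x_i)\big(f(Y_{k,i,a})-Pf(x_i,a)\big).
$$

By *exact SADPP* we mean (5) with $\lambda=1$ and $\xi_k=0$, that is, the iteration $\Psi_{k+1}=\Pi\mathcal O\Psi_k$.

## 3. Dynamic Policy Programming with Projection

We first isolate the terms that the projection adds to DPP. We then determine when they prevent convergence.

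### 3.1 From SADPP to a Perturbed Value Iteration

Define the *leakage operator*, its norm, and the *effective number of iterations* by

$$
\Lambda=P(I-\Pi),\qquad\delta=\|\Lambda\|,\qquad\tau_k=\lambda+\lambda^2+\dots+\lambda^k.
$$

Without a ridge penalty, $\tau_k=k$. Assumption 1 does not force $\Lambda$ to vanish, since it constrains $P(y|x,a)$ only as a function of $x$. For a design with full support, $\Lambda=0$ means that $P(y|x,a)/\rho(y)$ lies in $\mathcal F$ as a function of $y$.

**Proposition 1.** *Let $W_{-1}=0$, $S_k=\Psi_k+\lambda\Pi W_{k-1}$ and $W_k=\mathcal M_\eta S_k$. Then $S_k$ induces the policy $\pi_k$, and for $k\ge1$,*

$$
S_k=\tau_kr+\lambda\gamma PW_{k-1}+G_k,\qquad V_k=W_k-\lambda\Pi W_{k-1},\tag{6}
$$

*where*

$$
G_k=\lambda^k\Psi_0+\sum_{j=0}^{k-1}\lambda^{k-j}\xi_j[V_j]+\gamma\sum_{j=0}^{k-2}\lambda^{k-j}\Lambda W_j.\tag{7}
$$

**Proof.** See Appendix A. ∎

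These formulas suggest what goes wrong. Take $\lambda=1$ and suppose that the algorithm has worked so far, so that $W_j\approx jV^*$. The last sum in (7) is then of order $k^2\Lambda V^*$. Moreover, $V_j$ contains the term $j(I-\Pi)V^*$, so the accumulated noise is of order $k^{3/2}/\sqrt N$. Both eventually exceed the signal $kr$. The theorems below make this heuristic precise.

### 3.2 Consistency

Our first theorem identifies the feature spaces on which exact SADPP always succeeds.

**Theorem 1 (Only aggregation is safe).**

*(i) If $\mathcal F$ is an aggregation, then exact SADPP coincides with DPP on every linear MDP, and $\|Q^*-Q^{\pi_k}\|\to0$.*

*(ii) Otherwise there are a reward with $\|r\|\le1$ and a kernel, with two actions and satisfying Assumption 1, with the following property. For every $\gamma\in(0,1)$ there is $c>0$ such that, for every design, every $\eta$ and every $\Psi_0\in\mathcal F^{\mathcal A}$, exact SADPP satisfies*

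$$
\liminf_{k\to\infty}\|Q^*-Q^{\pi_k}\|\ge c.
$$

**Proof.** See Appendix B. ∎

The failure therefore occurs for arbitrarily small discounts, and no choice of design, temperature or starting point avoids it.

We can also characterize the safe kernels. Call a state function $f$ *exogenous* if, for each $t\ge1$, the function $P_{a_1}\cdots P_{a_t}f$ does not depend on the actions $a_1,\dots,a_t$.

**Theorem 2 (Safe kernels).** *Suppose that distinct states have distinct features. Fix the design, $\eta$ and $P$.*

*(i) If every function in the range of $I-\Pi$ is exogenous, then exact SADPP and DPP produce the same policies, for every $\gamma$ and all $r,\Psi_0\in\mathcal F^{\mathcal A}$.*

*(ii) Otherwise, for all but finitely many $\gamma$, there is a reward in $\mathcal F^{\mathcal A}$ for which exact SADPP has a fixed point whose policy $\pi$ satisfies $V^\pi\ne V^*$.*

**Proof.** See Appendix C. ∎

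In other words, the agent must have no influence on anything that the features fail to represent.

These results do not contradict (1). The next proposition shows that no fitting procedure can make $\bar\varepsilon$ vanish unless the features represent $V^*$ as well as $Q^*$.

**Proposition 2.** *Every sequence $\Psi_k\in\mathcal F^{\mathcal A}$ has $\bar\varepsilon\ge\frac{1-\gamma}2\min_{f\in\mathcal F}\|V^*-f\|$.*

**Proof.** See Appendix A. ∎

## 4. Dynamic Policy Programming with Projection and Sampling

We now bound the loss after finitely many iterations. In Sections 4.1 and 4.2 we assume that $\|r\|\le1$ and $\|\Psi_0\|\le H$. The noise level of one regression is

$$
\sigma=\kappa L\sqrt{m/N}.
$$

### 4.1 Matching Performance-Loss Bounds for SADPP

**Theorem 3 (Upper bound).** *Let $k\ge1$ and $\tau=\tau_k$. If $\delta\tau+2\kappa\sigma\sqrt\tau\le1/(2H)$, then*

$$
\mathbb E\|Q^*-Q^{\pi_k}\|\le4H^2\left[\frac{3H+\ell}\tau+\tau\|\Lambda V^*\|+\sigma\sqrt\tau\,\|(I-\Pi)V^*\|\right].\tag{8}
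$$

*Without this condition, we still have*

$$
\mathbb E\|Q^*-Q^{\pi_k}\|\le4H^3\left[\frac{3+\ell}\tau+\delta\tau+2\kappa^2L\sqrt{\frac{m\tau}N}\right].\tag{9}
$$

**Proof.** See Appendix D. ∎

The first term in (8) is the familiar rate of DPP. The other two increase with $\tau$, and both vanish when $V^*\in\mathcal F$. The next theorem shows that all three terms of (9) are necessary.

**Theorem 4 (Lower bound).** *There are a universal constant $c>0$, a three-dimensional feature space on four states, and a design with the following property. Let $\gamma\in(0,1)$, $\eta\in(0,\infty]$, $\lambda\in(0,1]$, $k\ge1$ and $\delta_0\in[0,1]$, and let $N$ be a multiple of 16. Then there is a two-action linear MDP with $\|r\|\le1$ and $\delta\le\delta_0$ on which SADPP, started from $\Psi_0=0$, satisfies*

$$
\mathbb E\|Q^*-Q^{\pi_k}\|\ge c\gamma^2\min\left\{1,\ \frac{1+1/\eta}{\tau_k}+\delta_0\tau_k+\sqrt{\frac{\tau_k}N}\right\}.
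$$

**Proof.** See Appendix E. ∎

The ridge penalty enters both bounds only through $\tau_k$, so it acts like early stopping. Optimizing the bounds gives the following result.

**Corollary 5 (Best achievable performance).** *Fix $\gamma$, and consider the worst case over linear MDPs with $\delta\le\delta_0\le1$. The following orders are upper bounds for every fixed feature space, action set and design, and they are exact in the setting of Theorem 4.*

*(i) With $k$, $\eta$ and $\lambda$ tuned optimally, the expected loss is of order $\sqrt{\delta_0}+N^{-1/3}$.*

*(ii) If $\delta_0=0$, the total number $kN$ of samples needed for expected loss $\varepsilon$ is of order $\varepsilon^{-4}$ as $\varepsilon\to0$.*

**Proof.** We have $1/\tau+\delta_0\tau\ge\sqrt{\delta_0}$ and $1/\tau+\sqrt{\tau/N}\ge N^{-1/3}$. The sum of these orders is attained with $\lambda=1$, $\eta=\infty$ and $k=\lceil\min\{\delta_0^{-1/2},N^{1/3}\}\rceil$. For (ii), Theorem 4 requires $k\ge\tau_k=\Omega(1/\varepsilon)$ and $N=\Omega(\tau_k/\varepsilon^2)$. By (9), these orders also suffice. ∎

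With the same design, FQI needs only $O(\varepsilon^{-2}\log(1/\varepsilon))$ samples, whatever the value of $\delta$ (see the end of Appendix D).

### 4.2 Restoring the Averaging of Noise

SADPP subtracts $\Pi V_k$ but bootstraps from $V_k$. A small change makes the two terms agree while still storing only one preference function.

> **Algorithm 2 (SADPP with a fitted value).** Run Algorithm 1 with $\alpha=0$. At each iteration, first compute $\Pi V_k$ by least squares on the design. Use it in place of $V_k$ in both of its occurrences in the targets.

The additional regression needs no new samples.

**Theorem 6.** *If $\delta+\kappa\sigma\le1/(2H)$, then for all $k\ge1$, Algorithm 2 satisfies*

$$
\mathbb E\|Q^*-Q^{\pi_k}\|\le4H^2\left[\frac{2H+\ell}k+\|\Lambda V^*\|+\frac{2\kappa\sigma H(1+\ell)}{\sqrt k}\right].
$$

**Proof.** See Appendix F. ∎

Each of the two growing terms in (8) has lost a factor of $k$. When $\delta=0$, the loss tends to zero at a fixed batch size, and $O(\varepsilon^{-2})$ samples suffice.

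### 4.3 Advantage Learning and Munchausen Value Iteration

Several later methods damp the accumulation in DPP by a factor $\beta\in(0,1)$. With linear features and exact expectations, they take the form

$$
\Psi_{k+1}=\Pi\big[r+\gamma P\mathcal L_\eta\Psi_k+\beta(\Psi_k-\mathcal L_\eta\Psi_k)\big],
\qquad\mathcal L_\eta\Psi=\frac1\eta\log\sum_ae^{\eta\Psi(\cdot,a)}.\tag{10}
$$

For finite $\eta$ this is Munchausen value iteration (Vieillard et al., 2020b). For $\eta=\infty$, where $\mathcal L_\infty$ is the maximum, it is advantage learning (Bellemare et al., 2016). With a lookup table, advantage learning finds an optimal policy for every such $\beta$.

**Theorem 7.** *Let $\beta,\gamma\in(0,1)$.*

*(i) If $\Psi$ is a fixed point of (10), then $Q=(1-\beta)\Psi+\beta\Pi\mathcal L_\eta\Psi$ satisfies*

$$
Q=r+\gamma\Big(P+\frac\beta{1-\beta}\Lambda\Big)\mathcal L_{\eta/(1-\beta)}Q.
$$

*(ii) If $\mathcal F$ is not an aggregation, there are a linear MDP and a state at which advantage learning selects a strictly suboptimal action at all sufficiently late iterations. This holds for every design and every $\Psi_0\in\mathcal F^{\mathcal A}$.*

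*(iii) There is a three-state linear MDP on which (10), started from zero, diverges exponentially whenever $\beta+\gamma/2>1$ and $\eta\ge1$.*

**Proof.** See Appendix G. ∎

By (i), these methods solve the Bellman equation of a distorted kernel, and the distortion grows without bound as $\beta\to1$ unless $\Lambda=0$. For the values $\beta=0.9$ and $1/\eta=0.03$ used by Vieillard et al., part (iii) applies to every $\gamma>0.2$.

## 5. A Worked Example

Both effects can be computed exactly in a small problem, which we call the *fork*. Its states are a root $o$ and a line $\{-1,0,1\}$. The space $\mathcal F$ consists of the functions that are affine on the line and arbitrary at $o$. The design is

$$
\rho(o)=\tfrac12,\qquad\rho(0)=\tfrac14,\qquad\rho(\pm1)=\tfrac18.
$$

The MDP has parameters $b\in[-1,1]$ and $p\in[0,\frac12]$.

- At a state $x$ of the line, action $a$ earns $ax$ and leads to $o$.
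- At $o$, action $a$ earns $ab$. It leads to $0$ with probability $\frac12-ap$, and otherwise to $1$ or $-1$ with equal probability.

Assumption 1 holds. On the line, $V^*(x)=|x|+\gamma V^*(o)$. Hence the half-difference of $Q^*$ at $o$ is $\Delta=b+\gamma p$.

Let $q$ be $\rho$ conditioned on the line, and let $\nu_0(f)=\frac12(f(1)+f(-1))-f(0)$. Then $P(\cdot|o,a)=q+ap\nu_0$. Every residual $(I-\Pi)f$ vanishes at $o$ and has mean zero under $q$, while $\nu_0$ annihilates $\mathcal F$. Therefore $\Lambda f(o,a)=ap\,\nu_0(f)$, the other rows of $\Lambda$ vanish, and $\delta=2p$.

Start SADPP from zero. The regressions at the root and on the line decouple, and the latter has no noise. By induction and the symmetry of the design, $\bar\Psi_k$ is constant on the line and $d_k(x)=\tau_kx$ there. Thus $V_k(\pm1)-V_k(0)=g(\tau_k)$.

Let $\hat p_{j,a}$ be the fraction of the $N/4$ samples from $(o,a)$ that land in $\{-1,1\}$ at iteration $j$. Put $Z_j=(\hat p_{j,+}-\hat p_{j,-})/2$. Unrolling (5) at the root gives

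$$
d_k(o)=\tau_kb+\gamma\sum_{j<k}\lambda^{k-j}g(\tau_j)Z_j.\tag{11}
$$

The $Z_j$ are bounded and i.i.d., with mean $p$ and variance $(1-4p^2)/(2N)$. For $\lambda=1$ we draw three conclusions.

**Bias.** If $p>0$, the strong law of large numbers and summation by parts give $d_k(o)/k^2\to\gamma p/2$ almost surely. SADPP therefore settles on action $+1$ whatever the reward $b$. For $b=-1$ this action is strictly suboptimal.

**Variance.** If $p=0$ and $b>0$, the actions do not affect the transitions, and the observed reward already identifies the best action. Nevertheless, by the central limit theorem, $d_k(o)/k^{3/2}$ converges in law to a centered Gaussian with variance $\gamma^2/(6N)$. The probability of the wrong action at $o$ tends to $1/2$, for every $N$.

**Damping.** For sampled advantage learning with $p=0$, the same calculation gives $d_{k+1}(o)=\beta d_k(o)+b+\gamma t_kZ_k$, where $t_k=\sum_{j<k}\beta^j$. With a lookup table, $t_kZ_k$ is replaced by $Z_k$ for $k\ge1$. The estimate $d_k(o)/t_k$ of $b$ thus has the following limiting variance, in units of $\gamma^2/(2N)$.

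| Method | Limiting variance | At $\beta=0.9$ |
|---|---|---|
| FQI | $1$ | $1$ |
| Advantage learning, lookup table | $(1-\beta)/(1+\beta)$ | $0.053$ |
| Advantage learning, features $\mathcal F$ | $1/(1-\beta^2)$ | $5.26$ |

The first two failures do not depend on fixing the design. Suppose that the pairs are redrawn uniformly from $\{o,-1,1\}\times\mathcal A$ at every iteration, and that draws with singular normal equations are discarded. The regression on the line is then interpolation. Equation (11) still holds with bounded i.i.d. $Z_j$ of mean $p$, and only their variance changes.

## 6. Related Work

Azar et al. (2012) introduced DPP and SADPP. Proposition 1 extends their auxiliary-function argument, which covers the case $\Pi=I$ and $\lambda=1$. Kozuno et al. (2017, 2019) extended their error propagation to the damped family (10), and Vieillard et al. (2020a) improved its dependence on the horizon. These bounds take the errors as given. Kozuno et al. (2017) remarked that approximation bias might pile up in DPP, and Vieillard et al. (2020b) pointed to its diverging preferences as a practical difficulty. We know of no earlier inconsistency theorem in linear MDPs, or tight finite-sample bound, for these least-squares updates.

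The strongest positive results concern mirror descent value iteration. It is nearly minimax optimal at small $\varepsilon$ for lookup tables (Kozuno et al., 2022) and, with variance-weighted regression, for linear MDPs (Kitamura et al., 2023). The latter algorithm stores the running sum $S_k$ and bootstraps from a weighted difference of $W_k$ and $W_{k-1}$. It never regresses the state value onto the features.

Vieillard et al. (2020b) showed that Munchausen and mirror descent value iteration are equivalent when they are given the same error sequence. Least squares, however, generates different errors in the two parametrizations. Our results show that the guarantees for the explicit parametrization in linear MDPs do not transfer to the implicit one.

The classical counterexamples to approximate value iteration (Baird, 1995; Tsitsiklis and Van Roy, 1996) use features that are not closed under the Bellman operator. In all of our examples the features are closed under it. The reward in Appendix C is built from potential-based shaping (Ng et al., 1999). Lemma 8 is a second-moment form of the usual extrapolation bound for least squares on a design (see Lattimore et al., 2020).

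## 7. Discussion and Future Work

Error averaging in DPP requires the features to represent the state value. Since that value is a maximum over actions, a linear space can be ideal for FQI and still miss it. The missing part makes SADPP inconsistent in the worst case on every feature space other than an aggregation. It also raises the worst-case sample complexity to order $\varepsilon^{-4}$ when there is no leakage. These worst-case statements are compatible with good performance on a particular problem, such as the one studied by Azar et al. Indeed, (8) gives a long useful range of iterations when $V^*$ is nearly representable.

Our bounds are sharp in $k$, $N$, $\delta$, $\eta$ and $\lambda$. We do not claim that they are sharp in the horizon or the dimension, and Theorems 3, 4 and 6 are proved for a fixed design. Deep Munchausen agents also clip the log-policy and learn their features, and neither is covered here. It would be useful to know whether a separately fitted value, as in Algorithm 2, improves those agents.

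## Appendix A. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The difference $S_k-\Psi_k$ does not depend on the action. Hence the two functions induce the same policy, and (3) gives $V_k=W_k-\lambda\Pi W_{k-1}$. It follows that $\Pi V_k=\Pi W_k-\lambda\Pi W_{k-1}$. Substituting this into (5) gives

$$
S_{k+1}=\lambda\big(S_k+r+\gamma PV_k+\xi_k[V_k]\big).
$$

For $k=0$ this is (6) at index 1. If (6) holds at $k$, then $\tau_{k+1}=\lambda(1+\tau_k)$ yields

$$
S_{k+1}=\tau_{k+1}r+\lambda\gamma PW_k+\lambda\big(G_k+\xi_k[V_k]+\lambda\gamma\Lambda W_{k-1}\big).
$$

The last term is $G_{k+1}$, which completes the induction. ∎

We record two consequences. Put $h_k=S_k-\tau_kQ^*$ and $w_k=W_k-\tau_kV^*$. From (3), (6) and $Q^*=r+\gamma PV^*$, we obtain

$$
\|w_k\|\le\|h_k\|+\ell,\qquad h_k=\lambda\gamma P(w_{k-1}-V^*)+G_k.\tag{12}
$$

Since $W_k=\pi_kS_k$, we also have $\tau_k(V^*-\pi_kQ^*)=\pi_kh_k-w_k$. Hence, by (2),

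$$
\|Q^*-Q^{\pi_k}\|\le\frac{2H(\|h_k\|+\ell)}{\tau_k}.\tag{13}
$$

**Proof of Proposition 2.** We may assume that $\bar\varepsilon<\infty$. Any sequence satisfies (5) with $\lambda=1$, with $I$ in place of $\Pi$, and with $\epsilon_k$ in place of $\xi_k[V_k]$. The algebra above then applies with $G_k=\Psi_0+\sum_{j<k}\epsilon_j$. Unrolling (12) gives $\limsup\|h_k\|/k\le H\bar\varepsilon$. Moreover,

$$
\Psi_k=S_k-W_{k-1}=kQ^*-(k-1)V^*+h_k-w_{k-1}.
$$

For any action $a$, the function $f_k=Q^*(\cdot,a)-\Psi_k(\cdot,a)/k$ lies in $\mathcal F$. The last display shows that $\limsup\|f_k-V^*\|\le2H\bar\varepsilon$. ∎

## Appendix B. Proof of Theorem 1

If $\mathcal F$ is an aggregation, then $V_k$ and $W_k$ lie in $\mathcal F$. The projection has no effect, and $G_k=\Psi_0$. By (12), $h_k$ is bounded, and (13) proves part (i).

For part (ii) we construct the MDP, derive a recursion for the half-differences, and analyze that recursion.

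**The MDP.** Select one state for each distinct feature vector. Since $\mathcal F$ is not an aggregation, its restriction to the selected states is a proper subspace of the functions on them. Hence there is a nonzero signed measure $\nu$ on these states with $\nu(f)=0$ for all $f\in\mathcal F$. Its support $\mathcal Y$ has at least two points, because $\nu(1)=0$.

Choose $f\in\mathcal F$ that is injective on $\mathcal Y$. Let $y_1$ and $y_2$ be the points of $\mathcal Y$ with the largest and second largest values of $f$. By shifting and scaling $f$, arrange that $\|f\|\le1$ and $f(y_1)>0>f(y_2)$. By multiplying $\nu$ by a nonzero scalar, arrange that

$$
\nu(y_1)>0,\qquad\max_y|\nu(y)|<1/|\mathcal X|,\qquad2\|\nu\|_1<\min_{\mathcal Y}|f|.
$$

Define

$$
r(x,a)=af(x),\qquad P(y|x,a)=1/|\mathcal X|+a\nu(y).
$$

This MDP is linear, and all its transition probabilities are positive.

The half-difference of $Q^*$ is $f+z$, where $z=\gamma\nu(V^*)=\gamma\nu(|f+z|)$. Thus $|z|\le\|\nu\|_1(1+|z|)$, which gives $|z|\le2\|\nu\|_1$. The unique optimal action is therefore $+1$ at $y_1$ and $-1$ at $y_2$.

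**The recursion.** The term $\Pi V_k$ does not depend on the action, and $\nu(\bar\Psi_k)=0$. For every design, (4) and (5) therefore give

$$
d_{k+1}=d_k+f+\gamma\nu(g(d_k)).\tag{14}
$$

Put $\zeta=\gamma\nu(y_1)>0$. Suppose that $d\in\mathcal F$ is nonpositive on $\mathcal Y\setminus\{y_1\}$. Then

$$
\nu(|d|)=\nu(|d|+d)=2\nu(y_1)\max\{d(y_1),0\},
$$

and hence

$$
\gamma\nu(g(d))\ge2\zeta\max\{d(y_1),0\}-\ell.\tag{15}
$$

The last term in (14) is the same at all states. Thus

$$
d_k(x)-d_k(x')=d_0(x)-d_0(x')+k\big(f(x)-f(x')\big).
$$

In particular, $\Gamma_k=d_k(y_1)-d_k(y_2)$ grows linearly. Choose $k_0$ such that, for all $k\ge k_0$, we have $2\zeta\Gamma_k\ge1+\ell$ and $d_k\le d_k(y_2)$ on $\mathcal Y\setminus\{y_1\}$.

**Case 1: $d_k(y_2)\ge0$ for some $k\ge k_0$.** Put $\tilde d=d_k-d_k(y_2)\in\mathcal F$. Since $g$ is 2-Lipschitz and $2\|\nu\|_1\le1$,

$$
|\nu(g(d_k))-\nu(g(\tilde d))|\le d_k(y_2).
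$$

Applying (15) to $\tilde d$, we find

$$
d_{k+1}(y_2)\ge f(y_2)+\gamma\nu(g(\tilde d))\ge-1+2\zeta\Gamma_k-\ell\ge0.
$$

By induction, the wrong action at $y_2$ has probability at least $1/2$ at all later iterations.

**Case 2: $d_k(y_2)<0$ for all $k\ge k_0$.** If $d_k(y_1)>\ell/\zeta$ for some such $k$, then (14) and (15) give $d_{k+1}(y_1)\ge(1+\zeta)d_k(y_1)$. The sequence $d_k(y_1)$ would then grow geometrically, contradicting $d_k(y_1)<\Gamma_k$.

Thus $d_k(y_1)\le\ell/\zeta$ for all $k\ge k_0$. By (4), the wrong action at $y_1$ has probability at least $1/(1+4^{1/\zeta})$. This also holds for $\eta=\infty$, where $d_k(y_1)\le0$.

In both cases, the first inequality in (2) bounds the loss from below, for all large $k$, by a positive constant that depends only on the MDP and $\gamma$. ∎

## Appendix C. Proof of Theorem 2

The exogenous functions form a subspace $\mathcal E$. All the operators $P_a$ agree on $\mathcal E$ and map it into itself.

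**Part (i).** Let $\Psi'_k$ be the DPP iterates from the same starting point. Exact SADPP satisfies $\Psi_{k+1}=\mathcal O\Psi_k+(I-\Pi)V_k$. By (3), $\mathcal O(\Psi+e)=\mathcal O\Psi+\gamma Pe$ for every state function $e$. Induction gives $\Psi_k=\Psi'_k+e_k$, where $e_0=0$ and

$$
e_{k+1}=\gamma Pe_k+(I-\Pi)V_k\in\mathcal E.
$$

As $e_k$ does not depend on the action, the policies agree.

**Part (ii).** We first show that the functions $\mathcal M_\eta\Psi$, for $\Psi\in\mathcal F^{\mathcal A}$, span $\mathbb R^{\mathcal X}$. Their span is closed, and $\mathcal M_\eta(t\Psi)/t\to\max_a\Psi$ as $t\to\infty$. It therefore contains $\max\{f-s,0\}$ for all $f\in\mathcal F$ and $s\in\mathbb R$. Since the features distinguish the states, we may take $f$ injective. The resulting functions then include a triangular basis of $\mathbb R^{\mathcal X}$.

Consequently there is $\Psi\in\mathcal F^{\mathcal A}$ such that, with $V=\mathcal M_\eta\Psi$, the function $e=(I-\Pi)V$ is not exogenous. Given $\gamma$, put

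$$
r=\Pi V-\gamma PV\in\mathcal F^{\mathcal A}.
$$

By (5), $\Psi$ is a fixed point. Permuting the actions in $\Psi$ leaves $V$ unchanged, so all these permutations are fixed points for the same reward.

Suppose that all of their policies are optimal. At each state, every action has positive probability under one of them. Hence $V^*=r(\cdot,a)+\gamma P_aV^*$ for every $a$. Substituting the definition of $r$ gives

$$
V-V^*=(I-\gamma P_a)^{-1}e\qquad\text{for every }a.
$$

Suppose that this happens for infinitely many $\gamma$. Then the rational functions $\gamma\mapsto(I-\gamma P_a)^{-1}e$ coincide for all $a$. Their Taylor coefficients $e^{(t)}=P_a^te$ do not depend on $a$, and so $P_ae^{(t)}=e^{(t+1)}$ for every $a$. This makes $e$ exogenous, a contradiction. ∎

## Appendix D. Proof of Theorem 3

For a random function $U$, write $\|U\|_*=(\mathbb E\|U\|^2)^{1/2}$. We first bound the accumulated noise and then close the recursion (12).

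**Lemma 8.** *Let each $U_j$ be determined by the samples drawn before iteration $j$, with $\|U_j\|_*\le v$. For deterministic weights $c_j$,*

$$
\Big\|\sum_jc_j\xi_j[U_j]\Big\|_*\le\sigma v\Big(\sum_jc_j^2\Big)^{1/2}.
$$

**Proof.** At action $a$, the sum equals $\phi^{\mathsf T}\theta_a$, where

$$
\theta_a=\frac\gamma n\sum_{j,i}c_j\phi(x_i)\big(U_j(Y_{j,i,a})-PU_j(x_i,a)\big).
$$

The scalar factors in parentheses are martingale differences with second moments at most $v^2$. Orthonormality gives $\sum_i\|\phi(x_i)\|_2^2=nm$. Hence $\mathbb E\|\theta_a\|_2^2\le(m/n)v^2\sum_jc_j^2$. The squared supremum norm of the sum is at most $\kappa^2\sum_a\|\theta_a\|_2^2$, and $\kappa^2Lm/n=\sigma^2$. ∎

Put

$$
u=\ell+\max_{0\le j\le k}\|h_j\|_*,\qquad e^*=\|(I-\Pi)V^*\|,\qquad\delta^*=\|\Lambda V^*\|.
$$

The number $u$ is finite, and $\|w_j\|_*\le u$ for $j\le k$. We have $V_0=w_0$, and for $j\ge1$, (6) gives

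$$
V_j=\lambda V^*+\lambda\tau_{j-1}(I-\Pi)V^*+w_j-\lambda\Pi w_{j-1}.
$$

Therefore, for $j\le k$,

$$
\|V_j\|_*\le H+\tau e^*+2\kappa u,\qquad\|\Lambda W_j\|_*\le\tau\delta^*+\delta u.
$$

In each sum defining $G_j$, the weights add up to at most $\tau$, and so do their squares. Lemma 8 gives

$$
\|G_j\|_*\le H+\sigma\sqrt\tau\,(H+\tau e^*+2\kappa u)+\tau(\tau\delta^*+\delta u).
$$

Inserting this into (12), and using $\|h_0\|\le H$, we obtain

$$
u\le\big(\gamma+\delta\tau+2\kappa\sigma\sqrt\tau\big)u+\ell+2H+\sigma\sqrt\tau H+\tau^2\delta^*+\sigma\tau^{3/2}e^*.
$$

Under the condition of the theorem, the coefficient of $u$ on the right is at most $1-1/(2H)$, and $\sigma\sqrt\tau\le1$. Thus

$$
u\le2H\big(3H+\ell+\tau^2\delta^*+\sigma\tau^{3/2}e^*\big).
$$

Together with (13), this proves (8).

Under the same condition, (9) follows from $\delta^*\le\delta H$ and $e^*\le2\kappa H$. If the condition fails, the right side of (9) exceeds $2H^2$, whereas the loss is at most $2H$. ∎

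For comparison, FQI is the iteration $Q_{k+1}=r+\gamma P\max_aQ_k+\xi_k[\max_aQ_k]$, started from zero. Lemma 8 gives

$$
\|Q_{k+1}-Q^*\|_*\le(\gamma+\sigma)\|Q_k-Q^*\|_*+\sigma H.
$$

By (2), the greedy policy loses at most $2H\|Q_k-Q^*\|$. Hence $N=O(\varepsilon^{-2})$ and $k=O(\log(1/\varepsilon))$ suffice.

## Appendix E. Proof of Theorem 4

We use the states, features and design of Section 5, and write $\tau=\tau_k$. Each of the three terms comes from its own MDP.

**The term $(1+1/\eta)/\tau$.** From every state, let action $+1$ lead to $o$ and let action $-1$ lead to a state drawn from $q$. Let

$$
r(x,a)=\mathbf 1\{x=o\}-\tfrac12+ab,\qquad|b|\le\tfrac12.
$$

This MDP is linear and has $\Lambda=0$. The half-difference of $Q^*$ equals $\Delta=b+\gamma/2$ at every state.

By induction, $\Psi_j$ is constant on the line for each action, $d_j$ is constant on all states, and there is no sampling noise. Equation (5) gives $V_j(o)-V_j(0)=\lambda$ for $j\ge1$, while $V_0=0$. It also gives

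$$
d_{j+1}=\lambda\Big(d_j+b+\frac\gamma2\big(V_j(o)-V_j(0)\big)\Big).
$$

Hence $d_k=\tau\Delta-\gamma\lambda/2$. Choose $b$ so that

$$
\Delta=\min\Big\{\frac12,\ \frac{\gamma\lambda/2+1/\eta}\tau\Big\}.
$$

Then $d_k\le1/\eta$, and at every state the wrong action has probability at least $1/(1+e^2)\ge1/9$.

Since $\lambda/\tau\ge1-\lambda$, considering $\lambda\le1/2$ and $\lambda\ge1/2$ separately gives $\lambda/\tau\ge\frac12\min\{1,1/\tau\}$. By (2), the loss is at least

$$
\frac{2\gamma\Delta}9\ge\frac{\gamma^2}{18}\min\Big\{1,\frac{1+1/\eta}\tau\Big\}.\tag{16}
$$

This proves the theorem when $\tau\le128(1+1/\eta)$. Assume the opposite from now on.

**The weights.** For the other two terms we use the fork. Write (11) as $d_k(o)=\tau b+T$, where

$$
T=\gamma\sum_{j<k}\omega_jZ_j,\qquad\omega_j=\lambda^{k-j}g(\tau_j)\in[0,\lambda^{k-j}\tau].
$$

Let $i$ be an integer with $1\le i\le\tau/4$. Since $\tau(1-\lambda)\le1$, we have $\lambda^i\ge1-i(1-\lambda)\ge3/4$. Also $g(\tau_{k-i})\ge\tau-i-\ell\ge\tau/2$. Thus at least $\tau/8$ of the weights exceed $\tau/4$, and

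$$
\sum_j\omega_j\ge\frac{\tau^2}{32},\qquad\frac{\tau^3}{128}\le\sum_j\omega_j^2\le\tau^3.\tag{17}
$$

Whenever $d_k(o)\Delta\le0$ and $\Delta\ne0$, the wrong action at $o$ has probability at least $1/2$. The states of the line lead to $o$, so by (2) the loss is then at least $\gamma|\Delta|$.

**The term $\sqrt{\tau/N}$.** Take $p=0$, so that $\delta=0$. Each $Z_j$ is $1/N$ times a sum of $N/2$ independent uniform signs. Hence $T$ is symmetric, and $\mathbb ET^4\le3s^4$, where by (17)

$$
s^2=\mathbb ET^2\ge\frac{\gamma^2\tau^3}{256N}.
$$

The Paley–Zygmund inequality gives $\Pr(T^2\ge s^2/4)\ge3/16$. By symmetry, $\Pr(T\le-s/2)\ge3/32$.

Take $b=\Delta=\frac\gamma{32}\min\{1,\sqrt{\tau/N}\}$, so that $\tau b\le s/2$. The expected loss is then at least

$$
\frac{3\gamma^2}{1024}\min\big\{1,\sqrt{\tau/N}\big\}.\tag{18}
$$

**The term $\delta_0\tau$.** If $\delta_0\tau\le128\sqrt{\tau/N}$, this term is already covered by (18). Otherwise take $p=\delta_0/2$, so that $\delta=\delta_0$. By (17),

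$$
\mathbb ET\ge\frac{\gamma\delta_0\tau^2}{64},\qquad
\operatorname{Var}T\le\frac{\gamma^2\tau^3}{2N}\le\frac{(\mathbb ET)^2}8.
$$

By Chebyshev's inequality, $T\ge\mathbb ET/2$ with probability at least $1/2$.

Take $b=-\gamma\min\{1,\delta_0\tau/128\}$. On the preceding event, $d_k(o)\ge0$. Since $\tau\ge128$, we have $|b|\ge2\gamma p$, and hence $\Delta=b+\gamma p\le b/2<0$. The expected loss is at least

$$
\frac{\gamma^2}4\min\{1,\delta_0\tau/128\}.\tag{19}
$$

Taking the worst of the MDPs in (16), (18) and (19) proves the theorem. ∎

## Appendix F. Proof of Theorem 6

Define $S_k$, $W_k$, $h_k$ and $w_k$ as before, with $\lambda=1$. The first inequality in (12) and the bound (13) use only these definitions, so they remain valid.

Put $D_k=W_k-W_{k-1}$. Then $\Pi V_k=\Pi D_k$, and Algorithm 2 becomes

$$
S_{k+1}=S_k+r+\gamma P\Pi D_k+\xi_k[\Pi D_k].\tag{20}
$$

We have $\|P\Pi\|=\|P-\Lambda\|\le1+\delta$. By (3), $\|D_{k+1}\|\le\|S_{k+1}-S_k\|+\ell$. Lemma 8 therefore gives

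$$
\|D_{k+1}\|_*\le1+\ell+(\gamma+\delta+\kappa\sigma)\|D_k\|_*.
$$

Since $\|D_0\|\le H$, it follows that $\|D_k\|_*\le2H(1+\ell)$ for all $k$.

Summing (20), we obtain, for $j\ge1$,

$$
h_j=\Psi_0+\gamma P\Pi w_{j-1}-\gamma PV^*-\gamma(j-1)\Lambda V^*+\sum_{i<j}\xi_i[\Pi D_i].
$$

With $u=\ell+\max_{j\le k}\|h_j\|_*$, another application of Lemma 8 yields

$$
u\le\Big(1-\frac1{2H}\Big)u+2H+\ell+k\|\Lambda V^*\|+2\kappa\sigma H(1+\ell)\sqrt k.
$$

Solving for $u$ and applying (13) proves the theorem. ∎

## Appendix G. Proof of Theorem 7

**Part (i).** Put $V=\mathcal L_\eta\Psi$. By Assumption 1, the fixed-point equation is $Q=r+\gamma PV$. The definition of $Q$ gives

$$
U:=\mathcal L_{\eta/(1-\beta)}Q=(1-\beta)V+\beta\Pi V.
$$

Thus $\Pi U=\Pi V$ and $(I-\Pi)U=(1-\beta)(I-\Pi)V$. Hence $V=U+\frac\beta{1-\beta}(I-\Pi)U$, which proves the claim.

**Part (ii).** Take $\nu$, $f$, $y_1$, $y_2$ and the kernel of Appendix B, with $\nu$ scaled further so that $\|\nu\|_1<1-\beta$. Put

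$$
f_0=f-f(y_2),\qquad\psi(z)=\gamma\nu(|f_0+z|).
$$

The Lipschitz constant of $\psi$ is less than $1-\beta$. The identity preceding (15) gives $\psi(0)=2\gamma\nu(y_1)f_0(y_1)>0$. Choose $t$ with $\psi(0)<t<\psi(0)/(1-\beta)$, and let $r(x,a)=a(f_0(x)-t)$.

For every design, the half-differences of advantage learning follow the map

$$
d\mapsto\beta d+f_0-t+\gamma\nu(|d|),
$$

which is a contraction of $\mathcal F$. They converge to $(f_0+z_\beta)/(1-\beta)$, where $z_\beta$ is the fixed point of the scalar contraction $z\mapsto\psi(z)/(1-\beta)-t$. The case $\beta=0$ is value iteration, so the half-difference of $Q^*$ is $f_0+z_0$.

The fixed point of a contraction of $\mathbb R$ has the same sign as the image of zero. Hence $z_0<0<z_\beta$. Since $f_0(y_2)=0$, the unique optimal action at $y_2$ is $-1$, while advantage learning eventually selects $+1$.

**Part (iii).** Let $\mathcal X=\{-1,0,1\}$, and let $\mathcal F$ be the affine functions. With $q$ and $\nu_0$ as in Section 5, define

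$$
r(x,a)=ax,\qquad P(\cdot|x,a)=q+\frac{ax}2\nu_0.
$$

This is a linear MDP. Because $\nu_0$ annihilates $\mathcal F$, the half-differences of (10) are $d_k(x)=s_kx$, where $s_0=0$ and

$$
s_{k+1}=\beta s_k+1+\frac\gamma{2\eta}\log\cosh(\eta s_k)\ \ge\ \Big(\beta+\frac\gamma2\Big)s_k+1-\frac{\log2}{2\eta}.
$$

For $\eta=\infty$, the term involving $\log\cosh$ is read as $\gamma|s_k|/2$. When $\eta\ge1$, the additive constant on the right is positive. Hence $s_k$ grows exponentially if $\beta+\gamma/2>1$. ∎
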